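\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short convergence proof for proximal linearized\\ iteratively reweighted least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Zhang, Sun and Cheng on the proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm says that, under the Kurdyka-{\L}ojasiewicz property, every bounded sequence of iterates has finite length and converges to a critical point. We derive this theorem from one inequality between function values and one minimization over a ball. The proof needs no subgradient estimate along the iterates, no uniformization and no recursion between consecutive step lengths. Unlike the standard proofs, it does not require the desingularizing function to be concave. We also determine for which smoothing parameters the step size formula printed in the original paper is always safe.
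\end{abstract}

\section{Introduction}
This paper concerns the nonconvex and nonsmooth problem
\begin{equation*}
(M_\epsilon)\qquad \Min\ F(x):=f(x)+s(x)+\sum_{i=1}^m p_i(x),\qquad p_i(x):=\sqrt{\|B_ix-b_i\|^2+\epsilon^2},
\end{equation*}
where $B_i\in\RR^{k_i\times n}$, $b_i\in\RR^{k_i}$ and $\epsilon>0$. There are two standing assumptions:

(A) $f:\RR^n\to(-\infty,+\infty]$ is proper and lower semicontinuous. For $c>0$ its proximal map is $\prox_c^f(v):=\arg\min_z\{f(z)+\frac c2\|z-v\|^2\}$.

(B) $s:\RR^n\to\RR$ is differentiable and $\nabla s$ is $L_s$-Lipschitz.

\noindent Neither function has to be convex. The last term of $F$ smooths $\sum_i\|B_ix-b_i\|$, which appears in $\ell_1$-norm regression, cosparse recovery and robust principal component analysis.

Beck \cite{Beck} analyzed iteratively reweighted least squares for convex problems of this form. Zhang, Sun and Cheng \cite{ZSC} introduced PL-IRLS for the general case. Their convergence proof follows the scheme of Attouch, Bolte and Svaiter \cite{ABS} and of Bolte, Sabach and Teboulle \cite{BST}. The scheme was later adapted to proximal gradient methods with locally Lipschitz gradients \cite{JKM}, and its most condensed form known to us is that of Lewis and Tian \cite[Theorems 5.4 and 6.5]{LT}.

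Write $d_k:=\|x^{k+1}-x^k\|$. To apply any version of this scheme, one must first verify sufficient decrease, convergence of the values to the value at a limit point, and the relative error bound $\dist(0,\partial F(x^{k+1}))=O(d_k)$. For PL-IRLS the last of these takes a subdifferential sum rule and a Lipschitz estimate for $\nabla p_i$. Criticality then comes from the closedness of $\partial F$. Finite length comes from the Kurdyka-{\L}ojasiewicz (KL) inequality, through a recursion linking $d_k$ to $d_{k-1}$ that depends on the concavity of the desingularizing function $\varphi$.

Our argument differs in three respects.
\begin{enumerate}
\item The algorithm enters through a single inequality,
\begin{equation}\label{key}
F(x^{k+1})+\alpha d_k^2\le F(z)+\beta\|z-x^k\|^2\qquad\text{for all }z\in\RR^n.
\end{equation}
Its proof is the usual computation for sufficient decrease, with the test point left free. The relative error bound, the sum rule and the closedness of $\partial F$ are not needed.
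\item Each $d_k$ is bounded directly by the decrease of $\varphi\circ F$ in the same step. There is no recursion, no uniformization over the set of limit points, and no separate treatment of finite termination.
\item Concavity of $\varphi$ is not used. It is absent from the definition of the KL property in \cite{ZSC}, although the proof there invokes it. We obtain the theorem under the definition as stated.
\end{enumerate}

The ingredients have clear precedents. The closest is the work of Bolte, Daniilidis, Ley and Mazet \cite[Section 3.4]{BDLM}. They treat the proximal point algorithm for semiconvex functions without concavity of $\varphi$, using that a proximal step is a projection onto a sublevel set. Inequality \eqref{key}, whose convex analogues are familiar \cite{BT,Nes}, shows that a PL-IRLS step is such a projection up to a constant factor. Our minimization over a ball is an elementary form of the argument by which Ekeland's principle \cite{Eke} yields error bounds \cite{AC}. Drusvyatskiy, Ioffe and Lewis \cite{DIL} likewise relate a step length to the slope at an auxiliary point. The induction that keeps the iterates near one limit point is standard \cite{AMA,ABS}. What we contribute is the combination of these ideas into a short proof of finite length.

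Section 2 fixes the definitions, and Section 3 recalls the algorithm and discusses its step sizes. The whole convergence proof is in Section 4. Sections 5 and 6 give an extension and an example.

\section{Notations and Preliminaries}
\subsection{Basic concepts of nonconvex-nonsmooth optimization}
We use the Euclidean norm and its operator norm, and set $\BB(\tau):=\{x:\|x\|\le\tau\}$ for $\tau>0$. The limiting subdifferential of $F$ is denoted by $\partial F$, and $x$ is \emph{critical} if $0\in\partial F(x)$. We only need that $\partial F(u)$ contains the Fr\'echet subgradients, that is, the vectors $v$ with $F(z)\ge F(u)+\langle v,z-u\rangle+o(\|z-u\|)$. In particular, if $q$ is differentiable at $u$, then
\begin{equation}\label{touch}
F\ge q\ \text{ near }u\quad\text{and}\quad F(u)=q(u)\qquad\Longrightarrow\qquad\nabla q(u)\in\partial F(u).
\end{equation}
We also use Taylor's estimate: if $\nabla g$ is $\ell$-Lipschitz on the segment $[x,z]$, then
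\begin{equation}\label{taylor}
|g(z)-g(x)-\langle\nabla g(x),z-x\rangle|\le\tfrac\ell2\|z-x\|^2.
\end{equation}

\subsection{The Kurdyka-{\L}ojasiewicz property}
\begin{definition}[as in \cite{ZSC}]\label{KLdef}
$F$ is a \emph{KL function} if for each $x^*$ with $\partial F(x^*)\ne\emptyset$ there are $\rho,\eta>0$ and a continuous $\varphi:[0,\eta)\to\RR_+$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\begin{equation}\label{KL}
\varphi'(F(u)-F(x^*))\dist(0,\partial F(u))\ge1
\end{equation}
whenever $\|u-x^*\|<2\rho$ and $0<F(u)-F(x^*)<\eta$.
\end{definition}
After decreasing $\eta$ and continuing $\varphi$ along its tangent at $\eta$, we may assume that $\varphi$ is an increasing homeomorphism of $[0,+\infty]$ whose inverse is differentiable on $(0,+\infty)$.

\section{The algorithm}
Let $H(x,y):=s(x)+\sum_{i=1}^m y_i\,p_i(x)^2$. From any $(x^0,y^0)$, and with step parameters $c_k>0$, PL-IRLS iterates
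\begin{subequations}
\begin{align}
x^{k+1}&\in\prox^f_{c_k}\Big(x^k-\frac1{c_k}\nabla_xH(x^k,y^k)\Big),\label{xk}\\
y_i^{k+1}&=\frac1{2p_i(x^{k+1})},\qquad i=1,\dots,m.\label{yk}
\end{align}
\end{subequations}
As in \cite{ZSC}, the iterates $x^k$ are assumed to exist and to lie in a ball $\BB(\tau)$. Hence the weights $y^k$, $k\ge1$, lie in a compact subset of $(0,\infty)^m$.

All we require of the step parameters is that, for some Lipschitz constants $\ell_k$ of $\nabla_xH(\cdot,y^k)$ on $\BB(\tau)$,
\begin{equation}\tag{S}\label{S}
\alpha:=\tfrac12\inf_{k\ge1}(c_k-\ell_k)>0,\qquad\beta:=\tfrac12\sup_{k\ge1}(c_k+L_s)<\infty.
\end{equation}
The rule of \cite{ZSC} is $c_k=\gamma L(\tau,y^k)$, where $\gamma>1$ and $L(\tau,y)$ stands for a Lipschitz constant of $\nabla_xH(\cdot,y)$ on $\BB(\tau)$. By compactness, any such constant that is positive and continuous in $y$ gives \eqref{S}, with $\ell_k=L(\tau,y^k)$.

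\medskip
\noindent\textbf{Remark (the printed constant).} Corollary 1 of \cite{ZSC} proposes the formula
\[
L(\tau,y)=L_s+\|y\|_\infty\sum_iL_i^\tau,\qquad
L_i^\tau=\frac{\|B_i\|\|b_i\|+\|B_i\|^2(2\tau\|B_i\|+\|b_i\|+\epsilon)}{\epsilon^2}.
\]
It is derived with $p_i$ in place of $p_i^2$ in $H$, so it need not be a Lipschitz constant, and we check \eqref{S} directly. We exclude the case where $L_s$ and all $B_i$ vanish, since then $c_k=0$ and \eqref{xk} is undefined. The $c_k$ are bounded, and the valid constant $\ell_k=L_s+2\|y^k\|_\infty\sum_i\|B_i\|^2$ gives
\[
c_k-\ell_k=(\gamma-1)L_s+\|y^k\|_\infty\sum_i\big(\gamma L_i^\tau-2\|B_i\|^2\big).
\]
So \eqref{S} holds if $\gamma L_i^\tau>2\|B_i\|^2$ for each nonzero $B_i$. This is the case for every $\epsilon$ once $\tau$ is large enough, and for every $\tau$ when $\epsilon\le\gamma/2$.

For $\epsilon>\gamma/2$ and small $\tau$, convergence with the printed constant can actually fail. Take $n=m=1$, $B_1=1$, $b_1=0$, $s=0$ and $L_s=0$. Choose $\tau$ so small that $\gamma L_1^\tau=\gamma(2\tau+\epsilon)/\epsilon^2<2$, and let $f$ be the indicator function of $\{-\tau,\tau\}$. Then $F$ is constant on its domain, hence KL. Starting from $x^0=\tau$ and $y^0>0$, step \eqref{xk} projects $(1-2/(\gamma L_1^\tau))x^k$ onto $\{-\tau,\tau\}$, so $x^{k+1}=-x^k$ for all $k$. A condition such as \eqref{S} is therefore needed in any correct statement of the theorem.

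\section{Convergence analysis}
Throughout this section, $\{x^k\}\subset\BB(\tau)$ is generated by PL-IRLS and \eqref{S} holds. We first prove \eqref{key}, then read off the properties of a limit point, and finally bound the length of each step.

\subsection{Objective function properties}
\begin{lemma}[Comparison inequality]\label{comp}
Inequality \eqref{key} holds for every $k\ge1$.
\end{lemma}
\begin{proof}
Let $h:=s+\sum_ip_i$, so that $F=f+h$. By \eqref{yk}, the vector $v:=\nabla_xH(x^k,y^k)$ equals $\nabla h(x^k)$. The square root lies below its tangents, so
\begin{equation}\label{tangent}
h(x^{k+1})-h(x^k)\le H(x^{k+1},y^k)-H(x^k,y^k).
\end{equation}
For any $z\in\RR^n$ we then have
\begin{align*}
f(x^{k+1})+\langle v,x^{k+1}-x^k\rangle+\tfrac{c_k}2d_k^2&\le f(z)+\langle v,z-x^k\rangle+\tfrac{c_k}2\|z-x^k\|^2,\\
h(x^{k+1})&\le h(x^k)+\langle v,x^{k+1}-x^k\rangle+\tfrac{\ell_k}2d_k^2,\\
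h(x^k)+\langle v,z-x^k\rangle&\le h(z)+\tfrac{L_s}2\|z-x^k\|^2.
\end{align*}
The first line restates \eqref{xk}. The second follows from \eqref{tangent} and from \eqref{taylor} for $H(\cdot,y^k)$. The third follows from \eqref{taylor} for $s$ and from the convexity of $p_i(x)=\|(B_ix-b_i,\epsilon)\|$. Adding the three lines and using \eqref{S} gives \eqref{key}.
\end{proof}

\subsection{Iteration sequences and limit points}
\begin{lemma}[Limit points]\label{limit}
If $x^*$ is a limit point of $\{x^k\}$, then $F(x^k)\downarrow F(x^*)$, $d_k\to0$ and $0\in\partial F(x^*)$.
\end{lemma}
\begin{proof}
For $k\ge1$ the values $F(x^k)$ are finite, and \eqref{key} with $z=x^k$ gives $\alpha d_k^2\le F(x^k)-F(x^{k+1})$. So they decrease to a limit $F_*$, with $F_*\ge F(x^*)$ by lower semicontinuity, and $d_k\to0$. Letting $x^k\to x^*$ along a subsequence in \eqref{key} yields
\[
F_*\le F(z)+\beta\|z-x^*\|^2\qquad\text{for all }z.
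\]
The choice $z=x^*$ shows that $F_*=F(x^*)$, and then \eqref{touch} gives $0\in\partial F(x^*)$.
\end{proof}

\subsection{Convergence to a critical point}
\begin{theorem}[Main result; Theorem 1 of \cite{ZSC}]\label{main}
Let $F$ be a KL function, and let $\{x^k\}\subset\BB(\tau)$ be generated by PL-IRLS with step parameters satisfying \eqref{S}. Then
\begin{enumerate}
\item[(i)] $\sum_{k}\|x^{k+1}-x^k\|<\infty$;
\item[(ii)] $\{x^k\}$ converges to a critical point of $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a limit point $x^*$ and subtract a constant from $F$ so that $F(x^*)=0$. By Lemma \ref{limit}, $x^*$ is critical, so Definition \ref{KLdef} supplies $\rho$, $\eta$ and $\varphi$. Put
\[
r_k:=\sqrt{\alpha/\beta}\;d_k,\qquad\varphi_k:=\varphi(F(x^k)),\qquad C:=2\sqrt{\beta/\alpha}.
\]
After dropping finitely many iterates, we have $r_k<\rho$ and $0\le F(x^k)<\eta$ for all $k$. We claim that
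\begin{equation}\label{step}
\|x^k-x^*\|<\rho\qquad\Longrightarrow\qquad d_k\le C(\varphi_k-\varphi_{k+1}).
\end{equation}

We may assume $d_k>0$. Let $D$ be the closed ball of radius $r_k$ about $x^k$. Inequality \eqref{key} reads
\[
F(z)\ge F(x^{k+1})+\beta\big(r_k^2-\|z-x^k\|^2\big).
\]
Thus $F\ge F(x^{k+1})\ge0$ on $D$, and $F>0$ in the interior of $D$. By lower semicontinuity, the minimum
\[
\mu:=\min_{z\in D}\Big\{\varphi(F(z))+\frac{\|z-x^k\|^2}{2r_k}\Big\}
\]
is attained at some point $u$, and the choice $z=x^k$ shows that $\mu\le\varphi_k$.

Suppose that $u$ is interior to $D$. Then $0<F(u)\le F(x^k)<\eta$ and $\|u-x^*\|<2\rho$, so \eqref{KL} holds at $u$. But for $z$ near $u$,
\[
F(z)\ge\varphi^{-1}\Big(\mu-\frac{\|z-x^k\|^2}{2r_k}\Big),
\]
with equality at $z=u$. By \eqref{touch},
\[
\varphi'(F(u))\dist(0,\partial F(u))\le\frac{\|u-x^k\|}{r_k}<1,
\]
which contradicts \eqref{KL}. So $u$ lies on the boundary of $D$, and therefore $\varphi_{k+1}+r_k/2\le\mu\le\varphi_k$. This is \eqref{step}.

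Since $x^*$ is a limit point and $\varphi_k\to0$, the quantity $\|x^k-x^*\|+C\varphi_k$ is less than $\rho$ for some $k=N$. By \eqref{step} and the triangle inequality, it cannot increase while it is less than $\rho$. Hence \eqref{step} applies to every $k\ge N$, and $\sum_{k\ge N}d_k\le C\varphi_N$. This proves (i). The sequence therefore converges, necessarily to the critical point $x^*$, which proves (ii).
\end{proof}

\noindent\textbf{Remark.} The hypothesis $\inf F>-\infty$ of \cite{ZSC} was not needed. Dropping concavity also enlarges the class of objectives. Let $g\ge1$ be continuous on $(0,\infty)$ and integrable near $0$, with $g(2^{-j})\ge2^j$ for all $j\ge1$. Put $\varphi(t)=\int_0^tg$. Then $x\mapsto\varphi^{-1}(|x|)$ is a KL function on $\RR$, and any desingularizing function $\psi$ at the origin satisfies $\psi'\ge g$ near $0$. A concave $\psi$ would have $\psi(2^{-j})\ge2^{-j}\psi'(2^{-j})\ge1$ for all large $j$, contradicting its continuity at $0$.

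\section{Extension}
For $0<\nu\le1$, let $F_\nu:=f+s+\sum_ip_i^\nu$. The corresponding algorithm in \cite{ZSC} keeps \eqref{xk} and replaces \eqref{yk} by $y_i^{k+1}=\frac\nu2p_i(x^{k+1})^{\nu-2}$. The discussion of \eqref{S} in Section 3 applies without change.

\begin{theorem}[Theorem 2 of \cite{ZSC}]
Let $F_\nu$ be a KL function, and let $\{x^k\}\subset\BB(\tau)$ be generated by this algorithm under \eqref{S}. Then $\{x^k\}$ has finite length and converges to a critical point of $F_\nu$.
\end{theorem}
\begin{proof}
The proofs of Lemma \ref{limit} and Theorem \ref{main} use the algorithm only through \eqref{key}. It thus suffices to repeat Lemma \ref{comp} with $h=s+\sum_ip_i^\nu$. Again $v=\nabla h(x^k)$, and \eqref{tangent} holds because $t^{\nu/2}$ is concave. Since $p_i$ is convex, $p_i\ge\epsilon$ and $\|\nabla p_i\|\le\|B_i\|$, we have
\[
\nabla^2(p_i^\nu)=\nu p_i^{\nu-1}\nabla^2p_i-\nu(1-\nu)p_i^{\nu-2}\nabla p_i\nabla p_i^T\succeq-\nu(1-\nu)\epsilon^{\nu-2}\|B_i\|^2I.
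\]
So the last of the three lines in the proof of Lemma \ref{comp} holds with $L_s+\nu(1-\nu)\epsilon^{\nu-2}\sum_i\|B_i\|^2$ in place of $L_s$. This gives \eqref{key} for $F_\nu$, with $\beta$ enlarged accordingly.
\end{proof}

\section{Application}
Consider the smoothed sparse $\ell_1$-norm regression problem of \cite{ZSC},
\[
\Min\ \lambda\|x\|_0+\sum_{i=1}^m\sqrt{(Ax-b)_i^2+\epsilon^2},\qquad\lambda>0,\quad A\ne0.
\]
Its objective is lower semicontinuous and semi-algebraic, and such functions are KL \cite{BDLS}. With $Y^k=\mathrm{diag}(y^k)$, the exact Lipschitz constant of $\nabla_xH(\cdot,y^k)$ is $2\|A^TY^kA\|$. Hence $c_k=2\gamma\|A^TY^kA\|$ satisfies \eqref{S} along any bounded sequence, for all $\gamma>1$ and $\epsilon>0$. By Theorem \ref{main}, every bounded sequence produced by the hard thresholding step
\[
x^{k+1}\in\prox_{c_k}^{\lambda\|\cdot\|_0}\Big(x^k-\frac2{c_k}A^TY^k(Ax^k-b)\Big)
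\]
and the reweighting \eqref{yk} converges to a critical point. With this choice of $c_k$, the radius $\tau$ need not be known in advance.

\end{document}
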